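# Resolution limits of exact and entropic Wasserstein distances between Gaussian processes observed at finitely many points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the smallest Sinkhorn divergence between two centered Gaussian processes that can be told apart from zero, given $N_1\le N_2$ sample paths observed at $m$ random points. For bounded covariance functions and regularization $0<\epsilon\le1$, this *resolution limit* is, up to absolute constants,
$$\min\Big\{1,\ \frac1{n_1}+\frac1{\epsilon\,n_1n_2}\Big\},\qquad n_i=\min(m,N_i).$$
The lower bound holds for every procedure, even one that chooses its points adaptively. We also obtain matching bounds for the exact Wasserstein distance when the reproducing kernel Hilbert spaces (RKHS) have dimension at most $d$, for all $m,N_1,N_2$ and all $d$ outside a window around $N_1+N_2$. Across this window the rate jumps. With $N$ densely observed paths in two equal groups, it passes from $N^{-1}$ to $N^{-1/2}$.

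## 1. Introduction

This work asks how far finite sample bounds for Wasserstein distances between Gaussian processes can be improved when the two processes are close. Minh [15] showed that $n$ paths of each process, observed at $n$ random points, give the Sinkhorn divergence with error $O(\epsilon^{-1}n^{-1/2})$. For the squared Wasserstein distance, with an RKHS of dimension $d$ and known $m\times m$ covariance matrices, the error bound there is $O(d^{1/2}m^{-1/4})$.

These bounds say nothing unless $n\gg\epsilon^{-2}$ or $m\gg d^2$. We show that a divergence of constant size can be detected exactly from $n\asymp\epsilon^{-1/2}$ or $m\asymp d^{1/2}$ onwards. More generally, we find the smallest detectable divergence as a function of all the parameters. The number of points and the number of paths interact, so the answer is not the sum of the two rates obtained by making one of them infinite.

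**Contributions of this work.**

1. For known covariance matrices, the resolution limits are $m^{-1}+\epsilon^{-1}m^{-2}$ for the Sinkhorn divergence and $\sqrt d/m$ for the squared Wasserstein distance, both capped at $1$ (Section 4).
2. For finite samples, we determine the resolution limit of the Sinkhorn divergence in all of $\epsilon,m,N_1,N_2$, with no logarithmic gap. An explicit test attains it (Section 5).
3. For the exact distance, we determine the limit in $d,m,N_1,N_2$ on both sides of a phase transition at $d=N_1+N_2$. This gives the number of points needed for the parametric rate (Section 6).

**Notation.** We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\rm HS}$, $\langle\cdot,\cdot\rangle$ for the Hilbert–Schmidt norm and inner product. The positive semidefinite order is $\preceq$ and total variation distance is TV. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. The Wishart law $\mathcal W_N(r)$ is that of $YY^T$ for an $N\times r$ Gaussian matrix $Y$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript $\gamma$, also on $\asymp$, allows dependence on $\gamma$.

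*The proofs are collected in Section 7. Two total variation bounds used there are proved in Section 8.*

## 2. Background and previous work

For positive trace class operators $A,B$, let $S_\epsilon(A,B)$ be the $2$-Sinkhorn divergence between $\mathcal N(0,A)$ and $\mathcal N(0,B)$, and let $S_0=W_2^2$. The closed forms in [14] and [15, Sections 2 and 4] can be written, for all $\epsilon\ge0$, as
$$S_\epsilon(A,B)=\operatorname{tr}g_\epsilon(A)+\operatorname{tr}g_\epsilon(B)-2\operatorname{tr}g_\epsilon\big((A^{1/2}BA^{1/2})^{1/2}\big),\tag{2.1}$$
where
$$g_\epsilon(0)=0,\qquad g_\epsilon'(s)=\frac{4s}{\epsilon+\sqrt{\epsilon^2+16s^2}}.$$
In particular $S_\epsilon(A,B)\le\operatorname{tr}A+\operatorname{tr}B$. Each $S_\epsilon$ is continuous in trace norm [15, Sections 2 and 6].

**Probabilistic tools.** We use three published results.

- **(F1)** [20, Corollary 5.35 and Theorem 5.39]. Let $Y$ be a $b\times p$ matrix of independent standard Gaussians or uniform signs. With probability at least $1-2e^{-ct^2}$, all unit vectors $v$ satisfy $|\,\|Yv\|-\sqrt b\,|\le C\sqrt p+t$. In the Gaussian case $C=1$.
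- **(F2)** [10, Proposition 10.4]. If $W\sim\mathcal W_N(r)$ with $N\ge2$ and $r\ge N+4$, then for $t\ge1$,
$$\mathbb P\Big(\|W^{-1}\|^{1/2}\ge \frac{te\sqrt r}{r-N+1}\Big)\le t^{-(r-N+1)}.$$
- **(F3)** [5, Theorem 8]. A polynomial $f$ of degree at most $4$ in a Gaussian vector satisfies $\mathbb P(|f|\le t)\le C(t/\mathbb E|f|)^{1/4}$.

**Related work.** Estimation from finitely many points is studied in [13, 15], and for the equivalent Procrustes shape distance in [18]. The optimal sample complexity of estimating $W_2^2$ in finite dimension, with one Gaussian known, is obtained in [7]. Tests for equality of covariance operators appear in [16, 17], and limit laws in fixed dimension in [19]. High-dimensional tests in Frobenius norm are analyzed in [4, 11]. These works do not give minimax detection rates in the sampling model of [15].

Several ideas below have precedents. Hiding a difference behind a common heavy component is the classical obstruction in closeness testing of discrete distributions [1, 6], and unequal sample sizes are treated there in [2]. Our statistic is an unbiased quadratic statistic as in [4, 11], reweighted by a pilot sample as in [8, 9]. The form $Q_\epsilon$ below is comparable to the Hessian of $S_\epsilon$ computed in [3]. Lemma 8.1 is a counterpart, with additive noise, of the theorem of Li and Woodruff [12] on products of Gaussian matrices.

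## 3. Gaussian processes, finite samples, and resolution limits

We work in the bounded kernel setting of [15], normalized as follows.

1. **Assumption 1.** $T=[0,1]$ and $\nu$ is Lebesgue measure.
2. **Assumption 2.** $K^1,K^2$ are continuous positive semidefinite kernels on $T$ with $K^i(x,x)\le1$.
3. **Assumption 3.** We observe independent points $\mathbf X=(x_1,\dots,x_m)$ from $\nu$, and the values on $\mathbf X$ of $N_i$ paths of $\mathrm{GP}(0,K^i)$, $i=1,2$. The paths are independent of each other and of $\mathbf X$, and $N_1\le N_2$.

Assumption 1 is needed only for the lower bounds. The upper bounds hold, with the same constants, on every $(T,\nu)$ allowed in [15]. Throughout,
$$N=N_1+N_2,\qquad n_i=\min(m,N_i).$$
We write $C_K$ for the integral operator of $K$ on $L^2(T,\nu)$, $\mathcal H_K$ for its RKHS, and $K[\mathbf X]$ for its Gram matrix.

**Definition 3.1 (Resolution limit).** Let $\epsilon\ge0$ and $d\in\mathbb N\cup\{\infty\}$, and consider all pairs of kernels with $\dim\mathcal H_{K^1},\dim\mathcal H_{K^2}\le d$. The resolution limit $\rho_{\epsilon,d}$ is the infimum of those $\rho>0$ for which some test rejects

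- with probability at most $1/4$ whenever $K^1=K^2$, and
- with probability at least $3/4$ whenever $S_\epsilon(C_{K^1},C_{K^2})\ge\rho$.

The limit is nondecreasing in $d$ and at most $2$.

**Relation to error bounds.** Put $S=S_\epsilon(C_{K^1},C_{K^2})$. Suppose that, for all pairs, an estimator satisfies
$$S/\alpha-\delta\le\hat S\le\alpha S+\delta$$
with probability at least $3/4$. Rejecting when $\hat S>\delta$ shows that $\delta\ge\rho_{\epsilon,d}/(2\alpha)$. So the resolution limit bounds the additive error from below even when a multiplicative error is tolerated. Conversely, a test at separation $\rho$ gives a valid upper confidence bound for $S$: report $\rho$ if it accepts and $2$ otherwise. When $K^1=K^2$, this bound equals $\rho$ with probability at least $3/4$.

**Quadratic forms.** Given $A,B$, put $M=A+B$ and $\Delta=A-B$. Since $-M\preceq\Delta\preceq M$, the operator $\Delta$ vanishes on $\ker M$. Let $\lambda_i$ be the positive eigenvalues of $M$, and let $\Delta_{ij}$ be the entries of $\Delta$ in corresponding orthonormal eigenvectors. For $\mu\ge0$, define
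$$Q_\mu=\sum_{i,j}\frac{\Delta_{ij}^2}{\lambda_i+\lambda_j+\mu},\qquad L_\mu=\sum_{\lambda_i,\lambda_j\le\mu}\Delta_{ij}^2,\qquad \chi=\sum_{i,j}\frac{\Delta_{ij}^2}{\lambda_i\lambda_j}.$$

**Lemma 3.2 (Comparison with quadratic forms).** Let $\mu>0$.

1. For $\epsilon>0$, we have $S_\epsilon(A,B)\le48(1+\mu/\epsilon)Q_\mu$.
2. If $A$ and $B$ have rank at most $d$, then $S_0(A,B)\le96Q_\mu+48\sqrt{dL_\mu}$.

## 4. Resolution from finite covariance matrices

**Main goal.** *We seek upper and lower bounds on $\rho_{\epsilon,d}$ that agree up to constant factors.*

We begin with the information retained by the Gram matrices.

**Proposition 4.1 (Sampling of the quadratic forms).** Let $\mathbf X$ consist of $2q$ independent points and put $\mu=1/q$. Let $Q_\mu,L_\mu$ refer to $(C_{K^1},C_{K^2})$. Let $\hat Q_0,\hat\chi$ refer to $(K^1[\mathbf X]/2q,\ K^2[\mathbf X]/2q)$.

1. If $Q_\mu\ge C\mu$, then $\hat Q_0\ge cQ_\mu$ with probability at least $0.9$.
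2. If $L_\mu\ge C\mu^2$, then $\hat\chi\ge cL_\mu/\mu^2$ with probability at least $0.9$.

**Theorem 4.2 (Resolution from finite covariance matrices).** Suppose that the data are $\mathbf X$, $K^1[\mathbf X]$ and $K^2[\mathbf X]$. For $0<\epsilon\le1$ and $d\in\mathbb N$,
$$\rho_{\epsilon,\infty}\asymp\min\Big\{1,\frac1m+\frac1{\epsilon m^2}\Big\},\qquad \rho_{0,d}\asymp\min\Big\{1,\frac{\sqrt d}m\Big\}.$$

## 5. Resolution of Sinkhorn divergence from finite samples

We return to Assumption 3. Given $\mathbf X$, the data are two samples of Gaussian vectors, to which we apply the following test.

**Algorithm 5.1 (Test for equality of two covariance matrices).**

**Input:** independent samples of sizes $N_1,N_2$ from $\mathcal N(0,A)$, $\mathcal N(0,B)$, and parameters $\gamma\in(0,1)$, $k\ge1$, $t>0$.

**Procedure:**

1. Put $\ell=\lfloor\gamma N_1/8\rfloor$. Reserve $\xi_1,\dots,\xi_{2\ell}$ from the first sample and $\eta_1,\dots,\eta_{2\ell}$ from the second.
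2. Compute the pilot matrix $\tilde M=N^{-1}\sum\zeta\zeta^T$, summing over all other vectors $\zeta$.
3. Reject if a reserved vector lies outside the range of $\tilde M$.
4. Compute $\Omega=\tilde M^{-1/2}+k^{-1/2}\tilde M^{-1}$, with inverses taken on the range.
5. Let $\Delta_1,\Delta_2$ be the averages of $\xi_i\xi_i^T-\eta_i\eta_i^T$ over $i\le\ell$ and over $i>\ell$.
6. Reject if $U=\operatorname{tr}(\Delta_1\Omega\Delta_2\Omega)$ satisfies $|U|>t/N_1$. Otherwise accept.

**Proposition 5.2 (Level and power).** Let $N_1\ge C_\gamma$ and $k\le(1-\gamma)N$. For a threshold $t$ depending only on $\gamma$, each of the following holds with probability at least $0.9$.

1. If $A=B$, $\operatorname{tr}A\le1$ and $\operatorname{rank}A\le k$, the test accepts.
2. If $Q_0+\chi/k\ge C_\gamma/N_1$, the test rejects.

The next proposition gives the matching lower bounds. Put
$$\psi(h,\omega)=\min\{\omega,\ \omega^2/(\epsilon h)\},$$
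with $\psi(h,\omega)=\omega$ when $\epsilon=0$.

**Proposition 5.3 (Undetectable differences).** Let $0\le\epsilon\le1$, and let $r,h$ be positive integers.

(a) $\rho_{\epsilon,1}\ge c/n_1$.

(b) If $h\le m^2$, then $\rho_{\epsilon,2h}\ge c\,\psi\big(h,\sqrt h/m\big)$.

(c) If $r\le m$ and $\max(r,N_1)\le h\le rN_1$, then
$$\rho_{\epsilon,r+2h}\ge c\,\psi\Big(h,\frac{\sqrt{rh}}{m\sqrt{N_1}}\Big).$$

(d) If $\gamma\in(0,1)$, $N\ge C_\gamma$, $(1+\gamma)N\le r\le2N$ and $\gamma N\le h\le N_1N_2$, then
$$\rho_{\epsilon,r+2h}\ge c_\gamma\,\psi\Big(h,\sqrt{\frac h{N_1N_2}}\Big).$$

All four bounds remain valid if the $m$ points are chosen adaptively.

**Theorem 5.4 (Resolution of Sinkhorn divergence from finite samples).** Under Assumptions 1–3, for all $m,N_1,N_2$ and $0<\epsilon\le1$,
$$\rho_{\epsilon,\infty}\asymp\min\Big\{1,\ \frac1{n_1}+\frac1{\epsilon\,n_1n_2}\Big\}.$$

**Discussion.** The second term is the largest of three separate obstructions:

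- $1/(\epsilon m^2)$, which remains when both Gram matrices are known;
- $1/(\epsilon mN_1)$, which remains when $K^2$ is known;
- $1/(\epsilon N_1N_2)$, which remains when the paths are observed everywhere.

The analysis in [15] takes $N_1=N_2$. At the optimal scale the larger sample matters. A bounded number of paths of one process suffices to detect a divergence of constant size once $m,N_2\ge1/\epsilon$.

## 6. Resolution of Wasserstein distance between Gaussian processes

**Theorem 6.1 (Resolution of $2$-Wasserstein distance from finite samples).** Under Assumptions 1–3, fix $\gamma\in(0,1)$.

1. If $d\le(1-\gamma)(N_1+N_2)$, then
$$\rho_{0,d}\asymp_\gamma\min\Big\{1,\ \frac1{N_1}+\frac{\sqrt d}m+\frac{\sqrt{d\min(d,m)}}{m\sqrt{N_1}}\Big\}.$$
2. If $d\ge(1+\gamma)(N_1+N_2)$, then
$$\rho_{0,d}\asymp_\gamma\min\Big\{1,\ \sqrt{\frac d{n_1n_2}}\Big\}.$$

**Discussion.** Below the threshold, the parametric rate $1/N_1$ is reached at $m\asymp N_1\sqrt d+d\sqrt{N_1}$. Above it, points beyond the first $N_2$ do not improve the rate. For $N_1=N_2$ and $m\ge N^{3/2}$, raising $d$ from $0.99N$ to $1.01N$ changes the limit from order $N^{-1}$ to order $N^{-1/2}$.

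The bounds of [15] extend to non-Gaussian processes, but the optimal rates do not. Consider the bounded process $\pm\cos(\pi jx)$, with a uniform sign and $j$ drawn from a law $p$ on $\{1,\dots,d\}$. Two such processes have $S_0=\frac12\sum_j(\sqrt{p_j}-\sqrt{p_j'})^2$. By [6], detecting a small constant separation takes at least $cd^{2/3}$ paths, against order $d^{1/2}$ in Theorem 6.1.

Two cases are not settled here. One is the window $d=(1+o(1))N$. The other is the larger class in [15] in which only one RKHS has dimension at most $d$. Our lower bounds apply to that class, but we prove the upper bounds only when both dimensions are at most $d$.

## 7. Proofs of main results

**Proof of Lemma 3.2.** We first prove that $S_\epsilon\le48Q_\epsilon$ for all $\epsilon\ge0$. Compressing $A,B$ to the leading eigenvectors of $M$ does not increase $Q_\epsilon$. Neither does adding the same positive multiple of the identity to both compressions. By continuity we may therefore assume that $A,B$ are positive definite matrices.

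We have
$$g_\epsilon(s)=\int_0^{4/\epsilon}\log(1+u^2s^2)\,w_\epsilon(u)\,du,\qquad w_\epsilon(u)=\frac{\sqrt{1-\epsilon^2u^2/16}}{\pi u^2}.\tag{7.1}$$
Indeed, both sides vanish at $s=0$, and their derivatives agree because
$$\int_0^1\frac{\sqrt{1-v^2}}{1+b^2v^2}\,dv=\frac{\pi/2}{1+\sqrt{1+b^2}}.$$
The case $\epsilon=0$ follows by monotone convergence. For scalars $a,b\ge0$, (7.1) gives
$$S_\epsilon(a,b)=\int_0^{4/\epsilon}\log\Big(1+\frac{u^2(a-b)^2}{(1+u^2ab)^2}\Big)w_\epsilon(u)\,du.\tag{7.2}$$
Hence $S_\epsilon(a,b)\le(a-b)^2/\epsilon$. Also $S_\epsilon(a,b)\le S_0(a,b)\le(a-b)^2/(a+b)$. Since $(\sqrt{a+\epsilon}+\sqrt{b+\epsilon})^2\le6\max(a+b,\epsilon)$, we get
$$S_\epsilon(a,b)\le6\big(\sqrt{a+\epsilon}-\sqrt{b+\epsilon}\big)^2.$$

Let $(a_i,e_i)$ and $(b_j,f_j)$ be the eigenpairs of $A$ and $B$. The matrix $p_{ij}=\langle e_i,f_j\rangle^2$ is doubly stochastic. By the Golden–Thompson inequality,
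$$\operatorname{tr}e^{-t(A^{-1}+u^2B)}\le\sum_{i,j}p_{ij}\,e^{-t(a_i^{-1}+u^2b_j)}.$$
Insert this in $\log x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$ and add $\log\det A$. This yields
$$\log\det(I+u^2AB)\ge\sum_{i,j}p_{ij}\log(1+u^2a_ib_j).$$
By (2.1) and (7.1),
$$S_\epsilon(A,B)\le\sum_{i,j}p_{ij}S_\epsilon(a_i,b_j)\le6\,\|(A+\epsilon I)^{1/2}-(B+\epsilon I)^{1/2}\|_{\rm HS}^2.$$

Put $M_t=tA+(1-t)B+\epsilon I$ and $\mathcal L_E(G)=EG+GE$. In an eigenbasis of $M_t$, with eigenvalues $\sigma_i$, the derivative of $M_t^{1/2}$ has entries $\Delta_{ij}/(\sqrt{\sigma_i}+\sqrt{\sigma_j})$. Since $M_t\succeq\min(t,1-t)(M+\frac\epsilon2I)$,
$$\Big\|\frac d{dt}M_t^{1/2}\Big\|_{\rm HS}^2\le\langle\Delta,\mathcal L_{M_t}^{-1}\Delta\rangle\le\frac{Q_\epsilon}{\min(t,1-t)}.$$
As $\int_0^1\min(t,1-t)^{-1/2}dt=\sqrt8$, we obtain $S_\epsilon\le48Q_\epsilon$.

Part 1 now follows from $Q_\epsilon\le(1+\mu/\epsilon)Q_\mu$. For part 2, the terms of $Q_0$ with $\max(\lambda_i,\lambda_j)>\mu$ sum to at most $2Q_\mu$. By Cauchy–Schwarz the others sum to at most $\frac12\sqrt{L_\mu\chi}$. Finally, $-M\preceq\Delta\preceq M$ gives $\chi\le\operatorname{rank}M\le2d$. ∎

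**Proof of Proposition 4.1.** We identify Hilbert–Schmidt operators with their kernels. Thus $M(x,x)\le2$ and $|\Delta(x,y)|\le2$. Let $\hat M,\hat\Delta$ be the Gram matrices of $M,\Delta$ divided by $2q$, and name the points $x_1,\dots,x_q,y_1,\dots,y_q$.

For a self-adjoint Hilbert–Schmidt operator $G$, define
$$G_0=\frac1q\big(G(x_i,y_j)\big)_{i,j},\qquad \hat G=\begin{pmatrix}0&G_0\\G_0^T&0\end{pmatrix},$$
and put
$$z=\langle\hat G,\hat\Delta\rangle=\frac1{q^2}\sum_{i,j}G(x_i,y_j)\Delta(x_i,y_j).$$
Then $\mathbb Ez=\langle G,\Delta\rangle$. Write $G_x=G(x,\cdot)$. Cauchy–Schwarz for each of the two positive kernels gives
$$\Big(\int G(x,y)\Delta(x,y)\,d\nu(y)\Big)^2\le2\langle G_x,MG_x\rangle.$$
The integral of the right side over $x$ is $2\operatorname{tr}(GMG)$. Two terms of $z$ are independent unless they share a point, so
$$\operatorname{Var}z\le\frac4q\operatorname{tr}(GMG)+\frac4{q^2}\|G\|_{\rm HS}^2=4\mu\operatorname{tr}[G(M+\mu I)G].\tag{7.3}$$

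Cauchy–Schwarz in an eigenbasis of $\hat M$ gives
$$z^2\le2\hat Q_0\operatorname{tr}(\hat G\hat M\hat G),\qquad z^2\le\hat\chi\operatorname{tr}(\hat G\hat M\hat G\hat M).\tag{7.4}$$
Let $\hat M_x,\hat M_y$ be the diagonal blocks of $\hat M$. The first trace in (7.4) equals $\operatorname{tr}(G_0^T\hat M_xG_0)+\operatorname{tr}(G_0\hat M_yG_0^T)$. Since $\hat M\preceq2\operatorname{diag}(\hat M_x,\hat M_y)$, the second is at most $8\operatorname{tr}(G_0\hat M_yG_0^T\hat M_x)$. Expand these traces, separate the diagonal entries of $\hat M_x,\hat M_y$ from the others, and use $M(x,x)\le2$. This gives
$$\begin{aligned}\mathbb E\operatorname{tr}(\hat G\hat M\hat G)&\le\operatorname{tr}[G(M+2\mu I)G],\\ \mathbb E\operatorname{tr}(\hat G\hat M\hat G\hat M)&\le2\operatorname{tr}[G(M+2\mu I)G(M+2\mu I)].\end{aligned}\tag{7.5}$$

For part 1, take $G_{ij}=\Delta_{ij}/(\lambda_i+\lambda_j+\mu)$. Then $\mathbb Ez=Q_\mu$ and $\operatorname{Var}z\le4\mu Q_\mu$. The first expectation in (7.5) is at most $2Q_\mu$.

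For part 2, take $G_{ij}=\Delta_{ij}\mathbf 1\{\lambda_i,\lambda_j\le\mu\}$. Then $\mathbb Ez=L_\mu$ and $\operatorname{Var}z\le8\mu^2L_\mu$. The second expectation in (7.5) is at most $18\mu^2L_\mu$.

In each case, the hypothesis and Chebyshev's inequality give $z\ge\mathbb Ez/2$ with probability at least $0.95$. By Markov's inequality, the relevant trace is at most $20$ times its mean with probability at least $0.95$. Both claims follow from (7.4). ∎

**Proof of Proposition 5.2.** (1) The pilot contains at least $(1-\gamma/4)N$ vectors, and $\operatorname{rank}A\le(1-\gamma)N$. By (F1), with probability at least $0.99$, $\tilde M$ has the same range as $A$ and $\tilde M\succeq c_\gamma A$. On this event, operator monotonicity gives $\Omega\preceq C_\gamma(A^{-1/2}+k^{-1/2}A^{-1})$. Therefore
$$\|A^{1/2}\Omega A^{1/2}\|_{\rm HS}\le C_\gamma\big(\sqrt{\operatorname{tr}A}+1\big)\le C_\gamma.$$

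Condition on the pilot and diagonalize $\Omega^{1/2}A\Omega^{1/2}$, with eigenvalues $a_i$. In this basis, the entries of $\Omega^{1/2}\Delta_1\Omega^{1/2}$ on and above the diagonal are centered and uncorrelated. Their variances are $2(1+\delta_{ij})a_ia_j/\ell$. Since $\Delta_2$ is an independent copy of $\Delta_1$,
$$\mathbb E[U^2\mid\tilde M]\le\frac{16}{\ell^2}\Big(\sum_ia_i^2\Big)^2\le\frac{C_\gamma}{N_1^2}.$$
Chebyshev's inequality now provides the threshold $t$.

(2) Almost surely $\operatorname{ran}\tilde M\subseteq\operatorname{ran}M$. If the inclusion is proper, then $\operatorname{ran}\tilde M$ fails to contain one of $\operatorname{ran}A$, $\operatorname{ran}B$, and step 3 rejects almost surely. This always happens if $\operatorname{rank}M>N$.

If $\operatorname{rank}M\le N$, apply (F1) to each part of the pilot to get $\tilde M\preceq CM$ with probability at least $0.99$. When this holds and the ranges agree, $\Omega\succeq c(M^{-1/2}+k^{-1/2}M^{-1})$. The expression $\operatorname{tr}(\Delta\Omega\Delta\Omega')$ is nondecreasing in each of the positive matrices $\Omega,\Omega'$. Hence
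$$\mathbb E[U\mid\tilde M]=\operatorname{tr}(\Delta\Omega\Delta\Omega)\ge c\sum_{i,j}\Delta_{ij}^2\Big(\frac1{\sqrt{\lambda_i\lambda_j}}+\frac1{k\lambda_i\lambda_j}\Big)\ge c\Big(Q_0+\frac\chi k\Big).$$
Given the pilot, $U$ is a polynomial of degree at most $4$ in Gaussian variables. By (F3), $|U|\le t/N_1$ has conditional probability at most $0.05$ once the constant in the hypothesis is large enough. ∎

**Proof of Proposition 5.3.** We start with three observations.

*From matrices to kernels.* Divide $[0,1]$ into $D$ equal cells, and let $\iota(x)$ be the index of the cell containing $x$. For a $D\times D$ matrix $\Sigma\succeq0$, put
$$K_\Sigma(x,y)=\sin(\pi Dx)\sin(\pi Dy)\,\Sigma_{\iota(x)\iota(y)}.$$
This kernel is continuous and its RKHS has dimension $\operatorname{rank}\Sigma$. It satisfies Assumption 2 if all $\Sigma_{aa}\le1$. Its operator has matrix $\Sigma/2D$ in an orthonormal system that does not depend on $\Sigma$. Observing a path at $x$ amounts to observing coordinate $\iota(x)$ of an $\mathcal N(0,\Sigma)$ vector. Below, $A=\Sigma^1/2D$ and $B=\Sigma^2/2D$.

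*Reduction to total variation.* Let $(\Sigma^1,\Sigma^2)$ be a possibly random pair with ranks at most $d$. Suppose that, with probability at least $0.95$, both diagonals are bounded by $1$ and $S_\epsilon(A,B)\ge\rho$. Suppose also that the averaged laws of the data under $(\Sigma^1,\Sigma^2)$ and $(\Sigma^2,\Sigma^2)$ are within $1/4$ in TV. Then $\rho_{\epsilon,d}\ge\rho$. Otherwise some test would reject with probability above $0.71$ under the first law and at most $0.3$ under the second.

*Size of the divergence.* Suppose that $A,B$ commute, and that $A=0$ and $B=(\omega/h)I$ on a subspace of dimension $h$. Then $S_\epsilon(A,B)$ is a sum of nonnegative terms of the form (7.2). Since $g_\epsilon(s)\ge\frac s2g_\epsilon'(\frac s2)\ge\frac14\min(s,s^2/\epsilon)$,
$$S_\epsilon(A,B)\ge h\,g_\epsilon(\omega/h)\ge\tfrac14\psi(h,\omega).\tag{7.6}$$

**(a)** Take $D=4m$, $\Sigma^2=\mathbf 1\mathbf 1^T$ and $\Sigma^1=uu^T$, where $u=(-1,1,\dots,1)^T$. The Gram matrices coincide unless a point falls in the first cell, which has probability at most $1/4$. Moreover,
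$$S_\epsilon(A,B)=2\big[g_\epsilon(\tfrac12)-g_\epsilon(\tfrac12-\tfrac1D)\big]\ge c/m.$$

Next take $D=1$, $\Sigma^2=1$ and $\Sigma^1=1-s$, with $s=1/(2\sqrt{N_1})$. The Kullback–Leibler divergence of the data is at most $N_1s^2/2$, so Pinsker's inequality gives TV $\le1/4$. Restricting (7.2) to $u\le1$ gives $S_\epsilon(A,B)\ge c/N_1$.

**(b)** Take $D=\lceil2m\sqrt h\rceil\ge2h$ and $\Sigma^2=I_{2h}\oplus0$. Obtain $\Sigma^1$ by replacing $I_{2h}$ with $h$ diagonal blocks $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. The Gram matrices coincide unless both cells of some block are hit. This has probability at most $hm^2/D^2\le1/4$. Now apply (7.6) with $\omega=h/2D\asymp\sqrt h/m$.

**(c)** Here a common component of rank $r$ acts as noise on the observed points. Let $C_0$ be a large constant and $c_0$ a small one, and put
$$J=\lceil C_0m/r\rceil,\qquad D=J\,2^{r+2h},\qquad\theta=c_0\sqrt{h/(rN_1)}\le c_0.$$
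Let $\Phi=[\Phi_0,\Phi_1]$ have $D$ rows, with $r$ columns in $\Phi_0$ and $2h$ in $\Phi_1$. Each vector of $\{\pm1\}^{r+2h}$ occurs as a row exactly once, and the remaining rows are zero. Thus $\Phi^T\Phi=(D/J)I$. With $\Xi$ a $2h\times h$ Gaussian matrix, set
$$\Sigma^2=\frac1{2r}\Phi_0\Phi_0^T+\frac\theta h\Phi_1\Phi_1^T,\qquad \Sigma^1=\frac1{2r}\Phi_0\Phi_0^T+\frac\theta{h^2}\Phi_1\Xi\Xi^T\Phi_1^T.$$
The diagonal entries are at most $\frac12+2\theta\max(1,\|\Xi\|^2/h)$. By (F1), this is at most $1$ with probability at least $0.95$ when $c_0$ is small.

On the range of $\Phi_1$, the operator $B$ is the scalar $\theta/(2hJ)$ and $A$ has rank at most $h$. On the orthogonal complement they agree. So (7.6) applies with
$$\omega=\frac\theta{2J}\asymp\frac{\sqrt{rh}}{m\sqrt{N_1}}.$$

Let $p$ be the number of points that select a nonzero row, so that $\mathbb Ep\le r/C_0$. Given $p$, the selected rows form a matrix $[Y_0,Y_1]$ of independent signs. With probability at least $0.9$,
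$$p\le50r/C_0,\qquad Y_0Y_0^T\succeq\tfrac r2I_p,\qquad\|Y_1Y_1^T\|_{\rm HS}^2\le Crh^2.\tag{7.7}$$
The first bound is Markov's inequality. The second follows from (F1), because $1\le p\le50r/C_0$ forces $r$ to be large, and there is nothing to prove if $p=0$. The third follows from $\mathbb E[\|Y_1Y_1^T\|_{\rm HS}^2\mid p]\le4ph^2+2p^2h$ and $p\le r\le h$.

Condition on points satisfying (7.7). The second sample is independent of the first and has the same law under both hypotheses. In the first sample, the common component has covariance $Y_0Y_0^T/2r\succeq\frac14I$. It can therefore be written as $\frac12E$ plus an independent term, with $E$ a $p\times N_1$ Gaussian matrix. Removing that term cannot decrease TV.

After multiplying by $2$, it remains to compare
$$E+F\Xi Z\quad\text{and}\quad E+\sqrt h\,FZ',\qquad F=\frac{2\sqrt\theta}hY_1,$$
where $Z,Z'$ are Gaussian matrices. By Lemma 8.1, their TV distance is at most
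$$ChN_1\|FF^T\|_{\rm HS}^2\le C\theta^2rN_1/h=Cc_0^2.$$
The unconditional distance is thus at most $0.1+Cc_0^2\le1/4$.

**(d)** Here the common component has too many dimensions to be learned from $N$ paths. Put $D=r+2h$ and $\tau=c_0\sqrt{N/(hN_1)}$, where $c_0$ is small in terms of $\gamma$. With $O$ a Haar orthogonal matrix, set
$$\Lambda^1=I_r\oplus2\tau I_h\oplus0_h,\qquad\Lambda^2=I_r\oplus\tau I_{2h},\qquad\Sigma^i=\frac D{16r}O\Lambda^iO^T.$$
The bounds on $h$ give $\|\Lambda^i\|\le1$ and $\operatorname{tr}\Lambda^i\le2r$.

A diagonal entry of $\Sigma^i$ has the law of $D\,v^T\Lambda^iv/(16r\|v\|^2)$, with $v\sim\mathcal N(0,I_D)$. Since $\mathbb E\exp(v^T\Lambda^iv/4)\le e^r$, we have $\mathbb P(v^T\Lambda^iv>8r)\le e^{-r}$. Also $\mathbb P(\|v\|^2<D/2)\le e^{-D/16}$. As $N\le r\le D\le2N+N^2$, a union bound shows that all diagonal entries are at most $1$ with probability at least $0.95$. The bound (7.6) applies with
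$$\omega=\frac{h\tau}{32r}\asymp_\gamma\sqrt{\frac h{N_1N_2}}.$$

Reveal all $D$ coordinates of all $N$ vectors. Because of the Haar rotation, their conditional law given their $N\times N$ Gram matrix is the same under both hypotheses. Up to a fixed scalar, this Gram matrix is $H_0$ under $(\Sigma^2,\Sigma^2)$ and $H_1$ under $(\Sigma^1,\Sigma^2)$, in the notation of Lemma 8.2. That lemma bounds the TV distance by
$$C_\gamma\tau^2N_1(h+N)/N\le C_\gamma c_0^2\le1/4.$$

*Adaptive points.* In any of these constructions, replace each index by the same large number of copies and permute all indices uniformly at random. This changes $(A,B)$ only by a common isometry. Under any rule for choosing points, the distinct cells visited carry a uniform sample without replacement of at most $m$ indices. As the number of copies grows, the data can therefore be simulated from those of the independent design with vanishing TV error. ∎

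**Proof of Theorem 4.2.** For the upper bounds we may assume $m\ge2$. Reject exactly when $K^1[\mathbf X]\ne K^2[\mathbf X]$. By Proposition 4.1 with $q=\lfloor m/2\rfloor$, this has probability at least $0.9$ if $Q_\mu\ge C\mu$ or $L_\mu\ge C\mu^2$. Lemma 3.2 gives both upper bounds.

In the first construction of Proposition 5.3(a), and in (b), the Gram matrices themselves coincide with probability at least $3/4$. These constructions therefore apply here. Take $h=m^2$ for $\rho_{\epsilon,\infty}$, and $h=\min(\lfloor d/2\rfloor,m^2)$ for $\rho_{0,d}$ with $d\ge2$. ∎

**Proof of Theorems 5.4 and 6.1.** *Upper bounds.* If $n_1\le C_\gamma$, the claimed rates are bounded below by a constant, and $\rho_{\epsilon,d}\le2$ suffices. So assume that $n_1$ is large.

Choose $q\le m/2$ and $k$ with $\min(d,2q)\le k\le(1-\gamma)N$, and put $\mu=1/q$. Run Algorithm 5.1 on the values at the first $2q$ points, divided by $\sqrt{2q}$. By Propositions 4.1 and 5.2, this test has level at most $0.1$. Its power is at least $0.8$ whenever
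$$Q_\mu\ge C_\gamma\Big(\mu+\frac1{N_1}\Big)\qquad\text{or}\qquad L_\mu\ge C_\gamma\,\mu^2\Big(1+\frac k{N_1}\Big).$$
Lemma 3.2 then gives, for $\epsilon>0$ and for finite $d$ respectively,
$$\rho_{\epsilon,d}\le C_\gamma\Big(1+\frac\mu\epsilon\Big)\Big(\mu+\frac1{N_1}\Big),\qquad \rho_{0,d}\le C_\gamma\Big(\frac1{N_1}+\mu\sqrt{d\Big(1+\frac k{N_1}\Big)}\Big).$$

For Theorem 6.1(1), take $q=\lfloor m/2\rfloor$ and $k=\min(d,m)$.

For Theorems 5.4 and 6.1(2), run the algorithm with parameter $1/2$ in place of $\gamma$, with $q=\lfloor n_2/4\rfloor$ and $k=2q$. Then $\mu\asymp1/n_2$, and the first bound is that of Theorem 5.4. The second becomes
$$C\Big(\frac1{N_1}+\frac{\sqrt d}{n_2}+\sqrt{\frac d{n_2N_1}}\Big).$$
Since $d\ge n_2$, this is at most $C\sqrt{d/(n_1n_2)}$.

*Lower bound in Theorem 5.4.* Proposition 5.3(a) gives $c/n_1$, which also settles the case of bounded $N$. The product $n_1n_2$ equals one of $m^2$, $mN_1$ and $N_1N_2$. In these three cases apply, respectively,

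- part (b) with $h=m^2$;
- part (c) with $r=m$ and $h=mN_1$;
- part (d) with $\gamma=1/2$, $r=2N$ and $h=N_1N_2$.

Each gives $c\,\psi(n_1n_2,1)=c\min\{1,1/(\epsilon n_1n_2)\}$.

*Lower bounds in Theorem 6.1.* For every $d$, parts (a) and (b) give $c/N_1$ and $c\min\{1,\sqrt d/m\}$. We claim that also
$$\rho_{0,d}\ge c\min\Big\{1,\frac{\sqrt{d\min(d,m)}}{m\sqrt{N_1}}\Big\}.\tag{7.8}$$
If $d<3N_1$, this follows from the bound $c\min\{1,\sqrt d/m\}$. Otherwise apply (c) with $r=\min(\lfloor d/3\rfloor,m)$ and $h=\min(\lfloor d/3\rfloor,rN_1)$. If $h=\lfloor d/3\rfloor$, we get (7.8). If $h<\lfloor d/3\rfloor$, then $r=m$ and $h=mN_1$, so we get a constant. This proves part 1.

For part 2, the case $m\le N_1$ follows from (b). The case $N_1<m\le N_2$ follows from (7.8), since then $d\ge m$. Finally let $m>N_2$. By (a) we may assume $N\ge C_\gamma$. Put
$$r=\lceil(1+\gamma/2)N\rceil,\qquad h=\min\big(\lfloor(d-r)/2\rfloor,\ N_1N_2\big).$$
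Then $r+2h\le d$ and $h\ge\min(\gamma d/10,N_1N_2)\ge\gamma N/10$. Part (d), with $\gamma/10$ in place of $\gamma$, gives $c_\gamma\min\{1,\sqrt{d/(N_1N_2)}\}$. ∎

## 8. Total variation bounds for Gaussian and Wishart matrices

Both lemmas use the following consequence of the uniqueness of Fourier transforms. Let $Y_t$, $0\le t\le1$, be random matrices whose characteristic functions $\varphi_t$ are continuously differentiable in $t$. If, for $t<1$,
$$\partial_t\varphi_t(\Theta)=\mathbb E\big[\sigma_t\,e^{i\langle\Theta,Y_t\rangle}\big]$$
with random variables $\sigma_t$ that do not depend on $\Theta$, then
$$\mathrm{TV}(Y_0,Y_1)\le\int_0^1\mathbb E|\sigma_t|\,dt.\tag{8.1}$$

**Lemma 8.1 (A Gaussian product under additive noise).** Let $E,\Xi,Z,Z'$ be independent Gaussian matrices of sizes $p\times n$, $b\times h$, $h\times n$ and $b\times n$, with $h\ge n$. For every fixed $p\times b$ matrix $F$,
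$$\mathrm{TV}\big(E+F\Xi Z,\ E+\sqrt h\,FZ'\big)\le Chn\|FF^T\|_{\rm HS}^2.$$

**Proof.** Put $Y_t=E+\sqrt t\,F\Xi Z+\sqrt{(1-t)h}\,FZ'$ and $\Psi=\Theta^TFF^T\Theta$. Integrating first over $\Xi$ and then over $Z$ gives
$$\varphi_t(\Theta)=\exp\Big(-\tfrac12\|\Theta\|_{\rm HS}^2-\tfrac{(1-t)h}2\operatorname{tr}\Psi\Big)\det(I+t\Psi)^{-h/2}$$
and
$$\mathbb E\big[Z^TZ\,e^{i\langle\Theta,Y_t\rangle}\big]=h(I+t\Psi)^{-1}\varphi_t(\Theta).$$
Consequently
$$\partial_t\varphi_t=\frac{th}2\operatorname{tr}\big[\Psi^2(I+t\Psi)^{-1}\big]\varphi_t=\frac t2\,\mathbb E\big[\operatorname{tr}(\Psi^2Z^TZ)\,e^{i\langle\Theta,Y_t\rangle}\big].$$

The expression $\operatorname{tr}(\Psi^2Z^TZ)$ is a quartic form in $\Theta$. Its coefficient tensor is a rearrangement of $FF^T\otimes FF^T\otimes I_n\otimes Z^TZ$, and has norm $\sqrt n\,\|FF^T\|_{\rm HS}^2\|Z^TZ\|_{\rm HS}$.

Four Gaussian integrations by parts in $E$ replace this form by the Hermite polynomial in $E$ with the same coefficient tensor. Given $Z$, that polynomial has $L^2$ norm at most $\sqrt{4!}$ times the tensor norm. Since $\mathbb E\|Z^TZ\|_{\rm HS}^2=nh(h+n+1)\le3nh^2$, the lemma follows from (8.1). ∎

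**Lemma 8.2 (A perturbation hidden by a Wishart matrix).** Let $N\ge C_\gamma$ and $(1+\gamma)N\le r\le2N$. Let $W\sim\mathcal W_N(r)$ and $W_+,W_-\sim\mathcal W_N(h)$ be independent. Let $P$ be the projection onto the first $N_1$ coordinates. For $\tau>0$ and $0\le t\le1$, put $\Lambda_\pm=I\pm tP$ and
$$H_t=W+\tau\Lambda_+^{1/2}W_+\Lambda_+^{1/2}+\tau\Lambda_-^{1/2}W_-\Lambda_-^{1/2}.$$
Then $\mathrm{TV}(H_0,H_1)\le C_\gamma\,\tau^2N_1(h+N)/N$.

**Proof.** *Step 1: integration by parts in $W$.* Let $\Gamma$ be a self-adjoint operator on the space of symmetric $N\times N$ matrices. We construct a function $s_\Gamma$ such that, for all symmetric $\Theta$,
$$-\langle\Theta,\Gamma\Theta\rangle\,\mathbb Ee^{i\langle\Theta,W\rangle}=\mathbb E\big[s_\Gamma(W)e^{i\langle\Theta,W\rangle}\big],\qquad\mathbb E|s_\Gamma(W)|\le\frac{C_\gamma}N\|\Gamma\|_{\rm HS}.\tag{8.2}$$

On the positive definite cone, $W$ has density proportional to $e^{-V}$, where
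$$V(W)=\tfrac12\operatorname{tr}W-a\log\det W,\qquad a=\tfrac12(r-N-1).$$
The Hessian of $V$ has norm at most $\kappa=a\|W^{-1}\|^2$. By (F2), $\mathbb E\kappa^2\le C_\gamma/N^2$. We may assume $a\ge6$. The integrands below have degree at most $4$ in $W^{-1}$, so the factor $(\det W)^a$ removes all boundary terms.

Take orthonormal coordinates in which $\Gamma$ is diagonal, with eigenvalues $b_\alpha$, and denote derivatives of $V$ by subscripts. For a vector field $u$, put
$$\delta u=\sum_\alpha(V_\alpha u_\alpha-\partial_\alpha u_\alpha),$$
so that $\mathbb E[f\,\delta u]=\mathbb E\langle\nabla f,u\rangle$. Set $u_\alpha=b_\alpha V_\alpha$ and $s_\Gamma=\delta u$. Then
$$\mathbb E[fs_\Gamma]=\sum_\alpha b_\alpha\mathbb E[V_\alpha\partial_\alpha f]=\sum_\alpha b_\alpha\mathbb E\,\partial_\alpha^2f,$$
which gives the identity in (8.2).

The relation $\partial_\beta\delta u=\sum_\alpha V_{\alpha\beta}u_\alpha+\delta(\partial_\beta u)$ gives the usual Bochner identity
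$$\mathbb Es_\Gamma^2=\mathbb E\sum_{\alpha,\beta}V_{\alpha\beta}u_\alpha u_\beta+\mathbb E\sum_{\alpha,\beta}b_\alpha b_\beta V_{\alpha\beta}^2.$$
Hence
$$\mathbb Es_\Gamma^2\le\sum_\alpha b_\alpha^2\big(\mathbb E[\kappa V_\alpha^2]+\mathbb E\kappa^2\big).$$
One more integration by parts gives $\mathbb EV_\alpha^4=3\mathbb E[V_\alpha^2V_{\alpha\alpha}]\le3\mathbb E[\kappa V_\alpha^2]$. By Cauchy–Schwarz, $\mathbb E[\kappa V_\alpha^2]\le3\mathbb E\kappa^2$. Thus $\mathbb Es_\Gamma^2\le4\|\Gamma\|_{\rm HS}^2\,\mathbb E\kappa^2$, which completes (8.2).

*Step 2: cancellation of the first order terms.* Let $t<1$ and put $R_\pm=(I-2i\tau\Lambda_\pm\Theta)^{-1}$. The characteristic function of $H_t$ is
$$\varphi_t(\Theta)=\mathbb Ee^{i\langle\Theta,W\rangle}\,(\det R_+)^{h/2}(\det R_-)^{h/2}.$$
The resolvent identity gives $R_+-R_-=4it\tau R_+P\Theta R_-$. Therefore
$$\partial_t\varphi_t=i\tau h\operatorname{tr}\big[P\Theta(R_+-R_-)\big]\varphi_t=-4t\tau^2h\operatorname{tr}\big[P\Theta R_+P\Theta R_-\big]\varphi_t.$$

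For $z\sim\mathcal N(0,\Lambda_\pm)$, we have
$$\mathbb E\big[zz^Te^{i\tau z^T\Theta z}\big]=R_\pm\Lambda_\pm\,\mathbb Ee^{i\tau z^T\Theta z}.$$
Put $\hat R_\pm=h^{-1}\Lambda_\pm^{1/2}W_\pm\Lambda_\pm^{-1/2}$. By the last identity and the independence of $W_+$ and $W_-$,
$$\partial_t\varphi_t=-4t\tau^2h\,\mathbb E\Big[\operatorname{tr}\big(P\Theta\hat R_+P\Theta\hat R_-\big)e^{i\langle\Theta,H_t\rangle}\Big].$$

The trace is the quadratic form
$$\sum_{j,l\le N_1}(e_j^T\Theta\hat R_+e_l)(e_l^T\Theta\hat R_-e_j).$$
Its coefficient tensor has norm $\|\hat R_+P\|_{\rm HS}\|\hat R_-P\|_{\rm HS}$. Restriction to symmetric $\Theta$ and symmetrization do not increase this norm. So the form equals $\langle\Theta,\Gamma\Theta\rangle$ for a self-adjoint $\Gamma$, independent of $W$, with
$$\|\Gamma\|_{\rm HS}\le\frac{\|W_+P\|_{\rm HS}\|W_-P\|_{\rm HS}}{h^2\sqrt{1-t}}.$$
Since $\mathbb E\|W_\pm P\|_{\rm HS}^2=N_1h(h+N+1)$,
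$$\mathbb E\|\Gamma\|_{\rm HS}\le\frac{N_1(h+N+1)}{h\sqrt{1-t}}.$$

Apply (8.2) conditionally on $W_+,W_-$. Then (8.1) holds with $\sigma_t=4t\tau^2h\,s_\Gamma(W)$, and
$$\mathbb E|\sigma_t|\le\frac{C_\gamma\tau^2N_1(h+N)}{N\sqrt{1-t}}.$$
Integrating over $t$ proves the lemma. ∎
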